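# How Much Diagonal Dominance Is Enough? Sharp Submodularity Conditions for MMD Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy selection of prototypes under the maximum mean discrepancy (MMD) is commonly justified by submodularity. The known sufficient condition asks the off-diagonal entries of the $n\times n$ kernel matrix to be at most about $n^{-3}$ times the diagonal. We find the exact threshold, which is asymptotic to $4/(9n)$. We also show that off-diagonal *row sums* of at most $1/4$ of the diagonal suffice, and that for any larger constant, deciding submodularity is coNP-complete. For arbitrary kernel matrices, we give an explicit test that is necessary and sufficient up to an absolute constant. Finally, submodularity alone makes the greedy algorithm a constant-factor approximation for the squared MMD itself. The factor tends to $3/2$ when the number of prototypes is large but small compared with $n$, and this is tight.

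## 1 Introduction and Related Work

A small set of representative examples is often the most accessible description of a large dataset. The `MMD-critic` method of Kim, Khanna and Koyejo (2016) chooses these *prototypes* greedily, so that their empirical distribution is close to that of the data in MMD. Its analysis rests on a theorem about submodularity of linear forms and a corollary for the MMD (their Theorem 2 and Corollary 3). For a non-negative kernel matrix with constant diagonal $k_*$, the corollary requires

$$k_{ij}\le \frac{k_*}{n^3+2n^2-2n-3}\qquad(i\ne j).\tag{1}$$

If only $m$ prototypes are needed, their bound is of order $k_*/m^3$.

Condition (1) admits only matrices that are extremely close to diagonal, and Kim et al. asked for weaker conditions. Later work obtained submodularity or weak submodularity by changing the objective, either by adding weights (Gurumoorthy et al., 2019) or by using optimal transport (Gurumoorthy et al., 2021; Chanda et al., 2026). We know of no improvement of (1) for the original objective.

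We answer the question for that objective. An exact criterion for linear forms (Theorem 2) gives the best possible replacement for (1), for every $n$ and $m$ (Corollary 3). Passing from entries to row sums removes the dependence on $n$, with an optimal constant (Theorem 4). We then drop non-negativity and the constant diagonal, and characterize submodularity for each individual matrix up to an absolute constant (Theorem 5).

These results also show what submodularity can deliver. It implies a multiplicative guarantee on the squared MMD of the greedy prototypes, and we determine the limiting constant exactly (Theorem 7). The reason is restrictive: on a submodular instance, no set of prototypes is much better than a random sample.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle \mathbf A,\mathbf B\rangle=\sum_{i,j}a_{ij}b_{ij}$. For $S,T\subseteq[n]$, let $\mathbf K(S,T)=\sum_{i\in S,j\in T}k_{ij}$, and for a vector $x$ let $x(S)=\sum_{i\in S}x_i$. We omit braces around singletons, write $S+u$ for $S\cup\{u\}$, and put $s=|S|$.

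A set function $F$ is *monotone at $S$* if $F(S+u)\ge F(S)$ for all $u\notin S$. It is *submodular at $S$* if

$$F(S+u)+F(S+v)\ge F(S+u+v)+F(S)$$

for all distinct $u,v\notin S$. We call $F$ *$m$-monotone* or *$m$-submodular* if the property holds at every $S$ with $1\le s\le m$. Without the prefix, it is required at every non-empty $S$.

### 2.1 Maximum Mean Discrepancy (MMD)

Let $n\ge4$, and let $\mathbf K$ be the kernel matrix of $n$ data points. The squared empirical MMD (Gretton et al., 2012) between the data and a non-empty subset $S$ is

$$f(S)=z_S^\top\mathbf Kz_S,\qquad z_S=\tfrac1s\mathbf 1_S-\tfrac1n\mathbf 1 .$$

With row sums $r_i=\mathbf K(i,[n])$, the objective of `MMD-critic` is

$$J(S)=\frac{\mathbf K([n],[n])}{n^2}-f(S)=\frac{2r(S)}{ns}-\frac{\mathbf K(S,S)}{s^2}.\tag{2}$$

These formulas make sense for every real symmetric $\mathbf K$. We assume positive semidefiniteness only where stated.

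The empty set needs care. Kim et al. set $J(\emptyset)=0$, but $\mathbf K=\mathbf I$ satisfies (1) and gives $J(S)=2/n-1/s$. This is negative for $s<n/2$, so both monotonicity at $\emptyset$ and the $(1-1/e)$ guarantee for $J$ fail under that convention. We therefore read their corollary as a statement about non-empty sets.

For a non-negative matrix with diagonal $k_*$, we have $J(u)\ge-k_*$ and $J(u)+J(v)-J(\{u,v\})\ge-3k_*/2$. Hence our sufficient conditions for such matrices extend to all subsets if one sets $J(\emptyset)=-3k_*/2$.

## 3 Sharp Conditions for Prototype Selection

We rescale the first and second differences of $J$ as follows:

$$\begin{aligned}\Lambda(S,u)&=s(s+1)\,[J(S+u)-J(S)],\\ \Gamma(S,u,v)&=\tfrac12s(s+1)(s+2)\,[J(S+u)+J(S+v)-J(S+u+v)-J(S)].\end{aligned}$$

Both are linear in $\mathbf K$. Their coefficients involve

$$p_s=\frac1s+\frac1{s+1},\quad q_s=p_s+\frac1{s+2},\quad a_s=2-\frac1{s+1}-\frac2{s+2},\quad c_s=\frac{s(s+1)}{s+2}.$$

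We will often use that $a_s=sq_s-1$ increases from $5/6$ to $2$, that $3/(s+1)\le q_s<3/s$, and that $s-1<c_s<s$.

**Lemma 1.** *For every symmetric $\mathbf K$, non-empty $S$, and distinct $u,v\notin S$,*

$$\Lambda=p_s\mathbf K(S,S)-\frac{s}{s+1}\big(2\mathbf K(u,S)+k_{uu}\big)+\frac{2sr_u-2r(S)}n,\tag{3}$$

$$\Gamma=q_s\mathbf K(S,S)-a_s\Big(\mathbf K(u,S)+\mathbf K(v,S)+\frac{k_{uu}+k_{vv}}2\Big)+c_sk_{uv}+\frac{sr_u+sr_v-2r(S)}n.\tag{4}$$

*Both equal $1$ for $\mathbf K=\mathbf I$. Both vanish for $\mathbf K=b\mathbf 1^\top+\mathbf 1b^\top$, for any vector $b$.*

### 3.1 Submodularity Thresholds

We begin with general linear forms and then specialize to the MMD.

**Theorem 2 (Exact Criterion for Linear Forms).** *Let $F(\mathbf H,S)=\langle\mathbf A(S),\mathbf H\rangle$, where the $\mathbf A(S)$ are arbitrary real matrices. Fix $E\subseteq[n]^2$, $h_*>0$ and $\varepsilon\ge0$. Let $\mathcal H$ be the class of matrices with $h_{ij}=h_*$ on $E$ and $0\le h_{ij}\le\varepsilon h_*$ elsewhere. For a matrix $\mathbf D$, consider the condition*

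$$\varepsilon\sum_{(i,j)\notin E}\max(-d_{ij},0)\le\sum_{(i,j)\in E}d_{ij}.\tag{5}$$

1. *$F(\mathbf H,\cdot)$ is monotone at $S$ for all $\mathbf H\in\mathcal H$ if and only if (5) holds for every $\mathbf D=\mathbf A(S+u)-\mathbf A(S)$ with $u\notin S$.*
2. *$F(\mathbf H,\cdot)$ is submodular at $S$ for all $\mathbf H\in\mathcal H$ if and only if (5) holds for every $\mathbf D=\mathbf A(S+u)+\mathbf A(S+v)-\mathbf A(S+u+v)-\mathbf A(S)$ with distinct $u,v\notin S$.*

*If $E$ is symmetric and $\mathcal H$ is restricted to symmetric matrices, the same statements hold with $(\mathbf D+\mathbf D^\top)/2$ in place of $\mathbf D$.*

The proof is the standard minimization of a linear function over a box, as in Soyster (1973), applied *after* taking differences. Kim et al. bound each value of $F$ separately, which loses the cancellation between the values.

Their comparison also needs a sign condition on $\mathbf A(S)$. For example, $\mathbf A(S)=\begin{pmatrix}s&1-4s\\4s&0\end{pmatrix}$ and $\mathbf H=\begin{pmatrix}1&1/2\\0&1\end{pmatrix}$ satisfy their monotonicity hypothesis, yet $F=\frac12-s$. Theorem 2 needs no sign condition.

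For the MMD, define

$$\Phi(n,s)=2s\Big(2-\frac1{s+1}-\frac{2s}n\Big),\qquad \Psi(n,s)=2s\Big(3-\frac1{s+1}-\frac2{s+2}-\frac{2s}n\Big),$$

$$\alpha(n,m)=\frac1{\max_{1\le s\le m}\Phi(n,s)},\qquad\beta(n,m)=\frac1{\max_{1\le s\le m}\Psi(n,s)}.$$

**Corollary 3 (Exact Entrywise Threshold for MMD).** *Let $1\le m\le n-2$. Let $\mathcal K(\varepsilon)$ be the class of symmetric matrices with diagonal $k_*>0$ and off-diagonal entries in $[0,\varepsilon k_*]$.*

1. *$J$ is $m$-monotone for all $\mathbf K\in\mathcal K(\varepsilon)$ if and only if $\varepsilon\le\alpha(n,m)$.*
2. *$J$ is $m$-submodular for all $\mathbf K\in\mathcal K(\varepsilon)$ if and only if $\varepsilon\le\beta(n,m)$. For every larger $\varepsilon$ there is a positive definite counterexample.*
3. *We have $\beta(n,m)\le\alpha(n,m)$. Moreover, $J$ is monotone and submodular for all $\mathbf K\in\mathcal K(\varepsilon)$ if and only if $\varepsilon\le\beta(n,n-2)$.*

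*The thresholds satisfy*

$$\beta(n,m)>\max\Big\{\frac1{6m},\frac4{9n}\Big\},\qquad \frac1{\beta(n,n-2)}=\frac{9n}4-O(1).$$

Thus (1) can be relaxed by a factor of about $4n^2/9$, and no further. Even the best entrywise condition, however, excludes data with a few strongly similar pairs. Row sums allow such pairs.

**Theorem 4 (Row Sums).** *Let $\mathbf K$ be symmetric and non-negative with diagonal $k_*>0$. Let $R_m$ be the largest sum of $m$ off-diagonal entries from a single row, and let $R=R_{n-1}$.*

1. *If $R\le k_*/4$, then $J$ is monotone and submodular.*
2. *If $R_m\le k_*/6$, then $J$ is $m$-monotone and $m$-submodular.*
3. *Neither constant can be increased, even for positive definite matrices. For each fixed $\eta>0$, deciding whether $J$ is submodular is coNP-complete for rational positive definite matrices of this kind with $R\le(1/4+\eta)k_*$.*

Unless P = NP, there is therefore no exact polynomial-time test for submodularity. There is one that is exact up to a constant. To state it, we remove the part of $\mathbf K$ that the MMD ignores, using the $\mathcal U$-centering of Székely and Rizzo (2014). Put $o_i=\sum_{j\ne i}k_{ij}$ and

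$$b_i=\frac1{n-2}\Big(o_i-\frac{o([n])}{2(n-1)}\Big),\qquad \sigma=\frac{\operatorname{tr}\mathbf K}n-\frac{o([n])}{n(n-1)}.$$

Let $e_i=k_{ii}-2b_i-\sigma$. Let $g_{ij}=k_{ij}-b_i-b_j$ for $i\ne j$, and $g_{ii}=0$. Then

$$\mathbf K=\sigma\mathbf I+\operatorname{diag}(e)+\mathbf G+b\mathbf 1^\top+\mathbf 1b^\top,\qquad e([n])=0,\qquad\mathbf G\mathbf 1=0.\tag{6}$$

For a kernel matrix, $\sigma$ is the sample variance of the feature vectors. Define

$$e_*=\max_i|e_i|,\qquad g_*=\max_{i,j}(-g_{ij}),\qquad\rho_m=\max_{i,\ |T|\le m}\mathbf G(i,T),$$

$$\Delta_m=5e_*+4mg_*+4\rho_m .$$

Sorting the rows computes $\Delta_m$ in $O(n^2\log n)$ operations.

**Theorem 5 (Characterization for Arbitrary Matrices).** *Let $\mathbf K$ be any symmetric matrix and let $1\le m\le n-2$.*

1. *If $\Delta_m\le\sigma$, then $J$ is $m$-monotone and $m$-submodular.*
2. *If $J$ is $m$-submodular, then $\Delta_m\le645\,\sigma$.*

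Adding a multiple of $\mathbf I$ changes $\sigma$ and leaves $\Delta_m$ fixed. The least value of $\sigma$ at which $J$ becomes $m$-submodular thus lies between $\Delta_m/645$ and $\Delta_m$, for every matrix and every $m$.

For $m=n-2$, the second part bounds the $\ell_1$ norm of every row of $\mathbf G$ by $323\sigma$. After centering, and up to a constant, diagonal dominance is therefore *necessary* for submodularity.

**Example 6 (Radial Basis Function Kernel).** *Let $k_{ij}=\exp(-\gamma\|x_i-x_j\|)$ for points in $\mathbb R^d$ with minimum distance $\delta>0$. Condition (1) requires $\gamma\delta>3\ln n$. By Corollary 3, $\gamma\delta\ge\ln(6m)$ already gives $m$-monotonicity and $m$-submodularity.*

*By comparison of volumes, at most $(2j+3)^d\le5^{jd}$ points lie at distance in $[j\delta,(j+1)\delta)$ from a given point, for each $j\ge1$. If $\gamma\delta\ge(d+1)\ln5$, it follows that $R\le\sum_{j\ge1}5^{-j}=1/4$. Then $J$ is monotone and submodular, however large $n$ is.*

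### 3.2 Greedy Selection

The selection rule is that of `MMD-critic`, with ties broken arbitrarily.

> **Algorithm 1** Greedy prototype selection
>
> **Input:** $\mathbf K$ and $m$. Set $S_0=\emptyset$.
> **for** $t=0,\dots,m-1$: choose $u\notin S_t$ maximizing $J(S_t+u)$, and set $S_{t+1}=S_t+u$.
> **Return:** $S_m$.

The $(1-1/e)$ bound of Nemhauser et al. (1978) applies to $J$ after an additive normalization, and gives no relative bound on $f$. We compare $f(S_m)$ directly with $\mathrm{OPT}_m=\min_{1\le|S|\le m}f(S)$. Put

$$\kappa_m=1+\frac1{a_m}=\frac32+\frac3{4m}-\frac1{4m(2m+3)}.$$

**Theorem 7 (Tight Guarantee under Submodularity).** *Let $\mathbf K$ be positive semidefinite and let $2\le m\le n-2$.*

1. *With no further assumption, $f(S_m)\le\dfrac\sigma m\Big(1-\dfrac{m+1}{2n}\Big)$.*
2. *If $J$ is $m$-submodular, then $f(S_m)\le14\,\mathrm{OPT}_m$. If also $n>4m$, then*
$$\mathrm{OPT}_m\ge\frac{\sigma}{\kappa_m}\Big(\frac1m-\frac4n\Big)\qquad\text{and}\qquad f(S_m)\le\frac{\kappa_m}{1-4m/n}\,\mathrm{OPT}_m.$$
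3. *For each fixed $m$, the supremum of $f(S_m)/\mathrm{OPT}_m$ over $m$-submodular instances with $\sigma>0$ tends to $\kappa_m$ as $n\to\infty$. This remains true for non-negative positive definite matrices with constant diagonal.*

A uniformly random $m$-set has expected squared MMD $\sigma(1/m-1/n)$. For $1\ll m\ll n$, submodularity therefore prevents every set of $m$ prototypes from improving on random sampling by more than a factor $3/2+o(1)$.

## 4 Related Work

The closest work is Kim et al. (2016), from which we take the objective, the algorithm and the formulation by linear forms. Gurumoorthy et al. (2019) optimize non-negative weights and prove weak submodularity for positive definite kernels, with guarantees that depend on restricted eigenvalues. Huszár and Duvenaud (2012) note that the herding objective is not submodular in general. Dwivedi and Mackey (2021) observe that the error bound suggested by the $(1-1/e)$ guarantee typically does not tend to zero. Theorem 7 shows that no weakening of (1) could bring instances with substantially better than Monte Carlo error into the submodular class.

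When points may be selected repeatedly, greedy MMD minimization has squared error $O((\log m)/m)$ or $O(1/m)$, depending on the setting (Teymur et al., 2021; Pronzato, 2021). For herding without replacement, Shao et al. (2024) prove $O((\log m)/m)$ under an assumption on the iterates. Part 1 of Theorem 7 adapts the classical averaging argument of Maurey, Jones and Barron (see Barron, 1993). The new content of that theorem is in parts 2 and 3.

Minimizing a kernel discrepancy over subsets is NP-hard (Kirk, 2026), and so is recognizing submodularity of a general pseudo-Boolean polynomial (Crama, 1989). Theorem 4 proves hardness of recognition for the specific function (2), and locates the row sum at which it begins.

## 5 Results

To show the size of the improvement, we evaluate the entrywise bounds at $n=7291$, the size of the USPS training set used by Kim et al. The values below are admissible ratios $k_{ij}/k_*$ computed from the formulas. We ran no experiments.

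| Range of $\lvert S\rvert$ | Kim et al. (2016) | Corollary 3 |
|---|---|---|
| up to 10 | $6.9\times10^{-4}$ | $1.8\times10^{-2}$ |
| up to 100 | $9.6\times10^{-7}$ | $1.7\times10^{-3}$ |
| up to 1000 | $1.0\times10^{-9}$ | $1.8\times10^{-4}$ |
| all | $2.6\times10^{-12}$ | $6.1\times10^{-5}$ |

At this size, (1) forces $R<2\times10^{-8}k_*$, whereas Theorem 4 allows $R=k_*/4$.

## 6 Conclusion

We have determined the exact entrywise threshold and the optimal row-sum constant for submodularity of the MMD prototype objective. We have also characterized the submodular instances up to a constant, and found the limiting approximation ratio of greedy selection on them. The constants $645$ and $14$ have not been optimized. Our extremal examples are general positive definite matrices, so particular kernel families may admit better constants. We also leave open whether another polynomial-time algorithm can beat the factor $3/2$ on all submodular instances.

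## Proof of Lemma 1

Substitute (2) into the definitions, using

$$\mathbf K(S+u,S+u)=\mathbf K(S,S)+2\mathbf K(u,S)+k_{uu}.$$

Formula (3) follows from $s(s+1)\big(s^{-2}-(s+1)^{-2}\big)=p_s$. For (4), put $\omega=s(s+1)(s+2)/2$. The quadratic terms follow from

$$\omega\Big(\frac1{s^2}-\frac2{(s+1)^2}+\frac1{(s+2)^2}\Big)=q_s,\quad 2\omega\Big(\frac1{(s+1)^2}-\frac1{(s+2)^2}\Big)=a_s,\quad\frac{2\omega}{(s+2)^2}=c_s.$$

The row-sum terms follow from

$$\omega\Big(\frac1s-\frac2{s+1}+\frac1{s+2}\Big)=1,\qquad\omega\Big(\frac1{s+1}-\frac1{s+2}\Big)=\frac s2.$$

For $\mathbf K=\mathbf I$ we have $J=2/n-1/s$, so $\Lambda=\Gamma=1$. For $\mathbf K=b\mathbf 1^\top+\mathbf 1b^\top$ we have $f=0$, because $\mathbf 1^\top z_S=0$. ∎

## Proof of Theorem 2

Each required inequality has the form $\langle\mathbf D,\mathbf H\rangle\ge0$. The entries of $\mathbf H$ outside $E$ vary independently. The minimum over $\mathcal H$ is attained by setting them to $\varepsilon h_*$ where $d_{ij}<0$, and to $0$ elsewhere. Its value is

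$$h_*\Big(\sum_{(i,j)\in E}d_{ij}-\varepsilon\sum_{(i,j)\notin E}\max(-d_{ij},0)\Big).$$

In the symmetric case, symmetrizing $\mathbf D$ leaves $\langle\mathbf D,\mathbf H\rangle$ unchanged and makes this minimizer symmetric. ∎

## Proof of Corollary 3

Scale so that $k_*=1$, and apply the symmetric case of Theorem 2 with $E$ the diagonal. By Lemma 1, the diagonal contributes $1$ to both $\Lambda$ and $\Gamma$.

Let $U$ be the set of added points, so $U=\{u\}$ for $\Lambda$ and $U=\{u,v\}$ for $\Gamma$. Let $O=[n]\setminus(S\cup U)$. By (3) and (4), an unordered pair of distinct indices has the following coefficient.

| Pair | In $\Lambda$ | In $\Gamma$ |
|---|---|---|
| $S$–$S$ | $2p_s-4/n>0$ | $2q_s-4/n>0$ |
| $S$–$U$ | $-2s/(s+1)+2(s-1)/n<0$ | $-a_s+(s-2)/n<0$ |
| $S$–$O$ | $-2/n$ | $-2/n$ |
| $U$–$U$ | none | $c_s+2s/n$ |
| $U$–$O$ | $2s/n$ | $s/n$ |
| $O$–$O$ | $0$ | $0$ |

**Monotonicity:** The negative coefficients of $\Lambda$ have total absolute value

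$$s\Big(\frac{2s}{s+1}-\frac{2(s-1)}n\Big)+\frac{2s(n-s-1)}n=\Phi(n,s).$$

So (5) reads $\varepsilon\Phi(n,s)\le1$, which proves part 1.

**Submodularity:** The corresponding total for $\Gamma$ is

$$2s\Big(a_s-\frac{s-2}n\Big)+\frac{2s(n-s-2)}n=\Psi(n,s).$$

This proves the equivalence in part 2.

For the counterexample, choose $s\le m$ maximizing $\Psi(n,s)$. Let $\mathbf B$ be the adjacency matrix of the graph formed by all $S$–$U$, $S$–$O$ and $O$–$O$ pairs. The matrix $\mathbf I+\theta\mathbf B$ has $\Gamma(S,u,v)=1-\theta\Psi(n,s)$. Also,

$$\mathbf B=\mathbf 1_{S\cup O}\mathbf 1_{S\cup O}^\top-\big(\mathbf 1_S\mathbf 1_S^\top+\operatorname{diag}(\mathbf 1_O)\big)+\big(\mathbf 1_S\mathbf 1_U^\top+\mathbf 1_U\mathbf 1_S^\top\big)\succeq-(s+\sqrt{2s})\,\mathbf I.$$

For $s\ge2$ we have $\Psi(n,s)\ge\Psi(s+2,s)>2s\ge s+\sqrt{2s}$. For $s=1$ we have $\Psi(n,1)\ge8/3>1+\sqrt2$. Hence, for $\theta$ slightly above $\beta(n,m)$, the matrix $\mathbf I+\theta\mathbf B$ is positive definite and violates $m$-submodularity.

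**Combined Bound:** We have $\Psi(n,s)-\Phi(n,s)=2s^2/(s+2)>0$, so $\beta\le\alpha$. Monotonicity at $s=n-1$ adds no restriction, since $\Phi(n,n-1)=2(n-1)/n<\Psi(n,1)$. This proves part 3.

Finally,

$$6s-\frac{4s^2}n-6<\Psi(n,s)<6s-\frac{4s^2}n=\frac{9n}4-\frac4n\Big(s-\frac{3n}4\Big)^2.\tag{7}$$

The upper bound gives $1/\beta(n,m)<\min\{6m,9n/4\}$. Taking $s$ to be an integer nearest to $3n/4$ gives the asymptotic formula. ∎

## Proof of Theorem 4

Write $\mathbf K=k_*\mathbf I+\mathbf H$, where $\mathbf H$ is non-negative with zero diagonal. Since $R\le(n-1)R_m/m$, we have $2sR/n\le2R_m$ for $s\le m$.

**Monotonicity:** The row sum of $\mathbf H$ at $u$ is at least $\mathbf H(u,S)$. Thus (3) gives

$$\Lambda\ge k_*-2\Big(\frac s{s+1}-\frac sn\Big)\mathbf H(u,S)-\frac{2sR}n.$$

The bracket lies in $[0,1)$. Using $\mathbf H(u,S)\le R$ gives $\Lambda\ge k_*-2R$. For $s\le m$, using $\mathbf H(u,S)\le R_m$ gives $\Lambda\ge k_*-4R_m$.

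**Submodularity:** Put $x=\mathbf H(u,S)+\mathbf H(v,S)$. The row sums of $\mathbf H$ at $u$ and $v$ total at least $x$. Thus (4) gives

$$\Gamma\ge k_*-\Big(a_s-\frac sn\Big)x-\frac{2sR}n.$$

The bracket lies in $(0,2)$. Using $x\le2R$ gives $\Gamma\ge k_*-2a_sR\ge k_*-4R$. For $s\le m$, using $x\le2R_m$ gives $\Gamma\ge k_*-6R_m$. This proves parts 1 and 2.

**Sharpness of 1/6:** The counterexamples of Corollary 3 have $R_m\le m\theta k_*$, with $\theta$ arbitrarily close to $\beta(n,m)$. By (7), $m\beta(m^2,m)\to1/6$ as $m\to\infty$.

**Sharpness of 1/4 and Hardness:** Let $\mathbf B$ be the adjacency matrix of a 3-regular graph that has the complete bipartite graph $K_{3,3}$ as a component. Let $h\ge3$ be its independence number. We claim that for $\mathbf K=k_*\mathbf I+\mathbf B$,

$$\min_{S,u,v}\Gamma(S,u,v)=k_*-6a_h.\tag{8}$$

By regularity, the row-sum terms in (4) cancel. A set of size $s$ spans at least $s-h$ edges, since deleting one endpoint of each edge leaves an independent set. Therefore

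$$\Gamma\ge k_*+2q_s\max(s-h,0)-6a_s.$$

For $s\le h$, this is at least $k_*-6a_h$. The same holds for $s>h$, because

$$6(a_s-a_h)\le\frac{18(s-h)}{(s+1)(h+1)}\le\frac{6(s-h)}{s+1}\le2q_s(s-h).$$

A maximum independent set $S$ contains one full side of the $K_{3,3}$ component. Taking $u,v$ on the other side gives equality, which proves (8).

Given a 3-regular graph and an integer $j\ge1$, it is NP-complete to decide whether the independence number exceeds $j$ (Garey et al., 1976; see Mohar, 2001, for cubic planar graphs). Add $t\ge1$ disjoint copies of $K_{3,3}$ and increase $j$ by $3t$, which preserves the answer. Choose $t$, depending only on $\eta$, so that the new $j$ satisfies $1/(2a_j)\le1/4+\eta$.

Set $\mathbf K=6a_j\mathbf I+\mathbf B$. This matrix is rational, and it is positive definite because $6a_j>3$. It has $R/k_*=1/(2a_j)$. By (8), $J$ is submodular exactly when $h\le j$. This proves coNP-hardness, and the instances with $h>j$ show that $1/4$ is sharp. A triple with $\Gamma<0$ certifies failure, so the problem is in coNP. ∎

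## Proof of Theorem 5

By (6) and Lemma 1, $\Gamma=\sigma+\Gamma_e+\Gamma_G$, where

$$\begin{aligned}\Gamma_e&=\Big(q_s-\frac2n\Big)e(S)-\Big(\frac{a_s}2-\frac sn\Big)(e_u+e_v),\\ \Gamma_G&=q_s\mathbf G(S,S)-a_s\big(\mathbf G(u,S)+\mathbf G(v,S)\big)+c_sg_{uv}.\end{aligned}$$

Since $0<s(q_s-2/n)<3$ and $|a_s-2s/n|<2$, we have $|\Gamma_e|\le5e_*$.

**Sufficiency:** For $s\le m$,

$$\Gamma_G\ge-\big(q_ss(s-1)+c_s\big)g_*-2a_s\rho_m\ge-4mg_*-4\rho_m.$$

Hence $\Gamma\ge\sigma-\Delta_m$. Similarly,

$$\begin{aligned}\Lambda&=\sigma+\Big(p_s-\frac2n\Big)e(S)+\Big(\frac{2s}n-\frac s{s+1}\Big)e_u+p_s\mathbf G(S,S)-\frac{2s}{s+1}\mathbf G(u,S)\\&\ge\sigma-3e_*-2mg_*-2\rho_m\ge\sigma-\Delta_m.\end{aligned}$$

This proves part 1.

For part 2, assume that $J$ is $m$-submodular. We average the inequality $\Gamma\ge0$ over triples in which some indices are fixed and the others are uniform. The averages are computed from $e([n])=0$ and from the following consequences of $\mathbf G\mathbf 1=0$:

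$$\mathbf G(i,W^c)=-\mathbf G(i,W),\qquad\mathbf G(W^c,W^c)=\mathbf G(W,W)\qquad(W\subseteq[n]).\tag{9}$$

**Diagonal Entries:** Take $s=1$. First fix $S=\{i\}$ and average over $u,v$. Then fix $u=i$ and average over $S,v$. In both cases $\Gamma_G$ has mean zero by (9), and we obtain

$$\sigma+\frac{11n-18}{6(n-1)}e_i\ge0,\qquad\sigma-\frac{5n}{12(n-1)}e_i\ge0.\tag{10}$$

Summing over $i$ gives $\sigma\ge0$, and then (10) gives $e_*\le12\sigma/5$. Consequently

$$\Gamma_G(S,u,v)\ge-13\sigma\qquad\text{whenever }1\le s\le m.\tag{11}$$

**Negative Entries:** Fix $u,v$ and average over sets $S$ of size $m$. By (9),

$$\mathbb E\,\Gamma_G=g_{uv}\Big(c_m+\frac{2ma_m}{n-2}+\frac{2m(m-1)q_m}{(n-2)(n-3)}\Big).$$

The bracket is at least $c_m\ge2m/3$. Thus (11) gives $mg_*\le39\sigma/2$.

**Positive Entries:** Fix $u$ and a set $T\not\ni u$ of size $\tau$, where $1\le\tau\le s\le m$. Put

$$x=\mathbf G(u,T),\quad y=\mathbf G(T,T),\quad N=n-\tau-1,\quad L=n-s-1,\quad\ell=s-\tau=N-L.$$

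We have $L\ge1$, and $N\ge2$ in both applications below. Choose a uniform $\ell$-set $Z$ outside $T+u$, put $S=T\cup Z$, and choose $v$ uniformly outside $S+u$. Applying (9) with $W=T+u$ gives

$$\mathbb E\,\mathbf G(T,Z)=-\frac{\ell(x+y)}N,\qquad\mathbb E\,\mathbf G(Z,Z)=\frac{\ell(\ell-1)(2x+y)}{N(N-1)},\qquad\mathbb E\,\mathbf G(u,Z)=-\frac{\ell x}N,$$

$$\mathbb E\,\mathbf G(v,T)=-\frac{x+y}N,\qquad\mathbb E\,\mathbf G(v,Z)=\frac{\ell(2x+y)}{N(N-1)},\qquad\mathbb E\,g_{uv}=-\frac xN.$$

Collecting terms,

$$\mathbb E\,\Gamma_G=\frac{q_sL+a_s}{N(N-1)}\big((L-1)y-2\ell x\big)-\frac{a_s(L-1)+c_s}N\,x.\tag{12}$$

First take $s=\tau=1$, so that $y=\ell=0$. The coefficient of $-x$ in (12) is $\frac56-\frac1{6(n-2)}\ge\frac34$. Hence (11) gives $\rho_1\le52\sigma/3$.

Next let $t=\max\{1,\lfloor m/3\rfloor-1\}$. We claim that $\rho_t\le52\sigma/3$ as well. Choose $u$ and $T\not\ni u$ attaining $\rho_t$. If $|T|\le1$, the claim follows from the bound on $\rho_1$.

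Otherwise $2\le\tau\le m/3-1$, and we use (12) with $s=m$. Here $x=\rho_t\ge0$, and maximality gives $y=\sum_{i\in T}\mathbf G(i,T)\le\tau x$. Since $q_m(\tau+1)<1$,

$$0<q_mL+a_m=q_m(n-1)-1\le q_m(N-1),$$

$$a_m-q_m\tau\ge a_m+q_m-1=1+\frac1m-\frac1{m+2}>1.$$

Together with $c_m>m-1$ and $\tau\ge2$, these bounds give

$$\mathbb E\,\Gamma_G\le-\frac{(L-1)(a_m-q_m\tau)+c_m}N\,x\le-\frac{n-3}{n-\tau-1}\,x\le-x.$$

By (11), $\rho_t\le13\sigma$ in this case. This proves the claim.

**Combined Bound:** We have $m\le3t+5\le8t$, so a set of size at most $m$ splits into eight sets of size at most $t$. Hence $\rho_m\le8\rho_t\le416\sigma/3$, and

$$\Delta_m\le\Big(12+78+\frac{1664}3\Big)\sigma\le645\,\sigma.\qquad∎$$

## Proof of Theorem 7

Write $\mathbf K$ as a Gram matrix and subtract the mean from the vectors. This gives vectors $w_1,\dots,w_n$ with

$$\sum_iw_i=0,\qquad\sum_i\|w_i\|^2=(n-1)\sigma,\qquad f(S)=\frac{X(S)}{s^2},\quad\text{where }X(S)=\Big\|\sum_{i\in S}w_i\Big\|^2.$$

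Let $V(S)$ be the mean of $\|w_i\|^2$ over $i\notin S$.

**Upper Bound:** The greedy step minimizes $X(S_t+u)$. Comparing with the average over $u\notin S_t$ gives

$$X(S_{t+1})\le\Big(1-\frac2{n-t}\Big)X(S_t)+V(S_t).\tag{13}$$

The bracket is non-negative for $t\le n-2$, and $V(S_t)\le(n-1)\sigma/(n-t)$. With this bound in place of $V(S_t)$, the sequence $\sigma t(2n-t-1)/(2n)$ starts at $0$ and satisfies (13) with equality. By induction it bounds $X(S_t)$, which proves part 1.

**Lower Bound:** Now assume $m$-submodularity, and put $\sigma'=\sigma(n-1)/n$. By (6), $\|w_i\|^2=f(\{i\})=\sigma'+(1-2/n)e_i$. So (10) gives

$$\tfrac5{11}\sigma'\le\|w_i\|^2\le\tfrac{17}5\sigma'.\tag{14}$$

Replacing $\mathbf K$ by the Gram matrix of the $w_i$ leaves $\Gamma$ unchanged and makes all row sums zero. Fix $S$ with $2\le s\le m$, put $N=n-s$, and average (4) over distinct $u,v\notin S$. Since

$$\mathbb E\Big\langle w_u,\sum_{i\in S}w_i\Big\rangle=-\frac{X(S)}N,\qquad\mathbb E\langle w_u,w_v\rangle=\frac{X(S)-NV(S)}{N(N-1)},$$

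we obtain the identity

$$\mathbb E\,\Gamma=\lambda X(S)-\mu V(S),\qquad\lambda=q_s+\frac{2a_s}N+\frac{c_s}{N(N-1)},\qquad\mu=a_s+\frac{c_s}{N-1}.$$

Let $\mu'=\mu(n-1)/n$. For $\mathbf K=\mathbf I$ we have $\Gamma=1$, $X(S)=sN/n$ and $V(S)=(n-1)/n$. The identity therefore shows that $\lambda sN/n=1+\mu'$.

For $s\ge2$ we have $c_s\ge a_s$, so $\mu'\ge a_s(n-1)/n+c_s/n\ge a_s$. Hence $\mu'/(1+\mu')\ge1/\kappa_s$, and $\mathbb E\,\Gamma\ge0$ implies

$$f(S)\ge\frac1{\kappa_s}\Big(\frac1s-\frac1n\Big)\frac{n}{n-1}V(S).$$

By (14), $V(S)\ge\frac5{11}\sigma'$ and $V(S)\ge\sigma'(n-\frac{17}5s)/(n-s)$. Therefore

$$f(S)\ge\frac\sigma{s\kappa_s}\max\Big\{\frac5{11}\Big(1-\frac sn\Big),\ 1-\frac{4s}n\Big\}.\tag{15}$$

This also holds for $s=1$, by (14) and $\kappa_1=11/5$. Since $s\kappa_s$ increases with $s$, the right side of (15) is non-increasing in $s$. Its value at $s=m$ is thus a lower bound for $\mathrm{OPT}_m$.

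**Combined Bound:** The second term in (15), together with part 1, gives the two displayed inequalities of part 2.

For the uniform factor, use $V(S_t)\le\frac{17}5\sigma'$ in (13). Induction gives $X(S_t)\le\frac{17}5\sigma\,t(n-t)/n$. The first term in (15) then yields

$$f(S_m)\le\frac{17}5\cdot\frac{11}5\,\kappa_m\,\mathrm{OPT}_m\le14\,\mathrm{OPT}_m,$$

because $\kappa_m\le\kappa_2=13/7$.

**Tightness:** Fix $m\ge2$, put $C=(a_m+1)(m-1)$, and fix $0<\theta<1/C$. Let $\mathbf B$ be the adjacency matrix of a clique on an $m$-set $P$, with all other vertices isolated. Set

$$\mathbf K=\mathbf I+\theta(\mathbf 1\mathbf 1^\top-\mathbf B).$$

This matrix is non-negative and has constant diagonal. It is positive definite because $\theta(m-1)<1$.

For a triple with $s\le m$, let $j=|S\cap P|$ and $\ell=|\{u,v\}\cap P|$. By Lemma 1,

$$\Gamma=1-\theta\Big(Q+\frac{(m-1)(s\ell-2j)}n\Big),\qquad Q=q_sj(j-1)-a_sj\ell+c_s1_{[\ell=2]}.$$

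We check that $Q\le C$. If $\ell\le1$, then $Q\le q_ss(s-1)=(a_s+1)(s-1)\le C$. If $\ell=2$, then $Q$ is convex in $j\in[0,s]$, so it suffices to check the endpoints. At $j=0$ it equals $c_s<m\le C$. At $j=s$ it equals $(a_s+1)(s-1)-2sa_s+c_s\le C$.

Hence $\Gamma\ge1-\theta(C+2m^2/n)$, and $J$ is $m$-submodular for all large $n$.

If $S_t$ is disjoint from $P$, adding a point of $P$ gives a value of $J$ smaller by $2\theta(m-1)/(n(t+1))$ than adding a point outside $P$. For $n\ge2m$, Algorithm 1 therefore never selects a point of $P$. As $n\to\infty$,

$$f(S_m)\to\frac1m,\qquad f(P)\to\frac{1-\theta(m-1)}m.$$

As $\theta\uparrow1/C$, the ratio of these limits tends to $1+1/a_m=\kappa_m$. Part 2 gives the matching upper bound, which proves part 3. ∎
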